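# Optimal High-Probability Regret for Global Costs in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online load balancing with i.i.d. loss vectors, where regret is measured against the best static allocation in hindsight. For the makespan, Even-Dar, Mannor and Mansour proved high-probability regret bounds of $O(\log T\log\log T)$ for a known distribution and $O(\log^2T\log\log T)$ for an unknown one. We show that the regret need not grow with $T$ at all. For $e^{-T}\le\delta\le\delta_0$, with $\delta_0$ an absolute constant, the optimal guarantee at confidence $1-\delta$ is
$$\Theta\big(\min\{\log(1/\delta),\log T\}+\log^{1/3}(1/\delta)\big).$$
The upper bound holds for an unknown distribution, with a constant that depends neither on the distribution nor on the number of machines. The lower bound holds for a known distribution on two machines. Moreover, for every fixed nondegenerate distribution the regret can be made exactly zero with probability $1-O(\log T/\sqrt T)$, and this rate cannot be improved in general. The zero-regret guarantee extends to the $L_d$ norm.

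## 1 Introduction

A decision maker receives $T$ jobs, one at a time, and splits each among $N$ machines before learning how costly the job is on each machine. At the end it pays a global cost, such as the largest load (the makespan) or the $L_d$ norm of the loads. Its regret is the amount, if any, by which this cost exceeds that of the best fixed split in hindsight.

Even-Dar, Mannor and Mansour [6] studied this problem for loss vectors drawn independently from a distribution $D$. Let $p_{\min}$ be the smallest mean loss of a machine. Their main theorem [6, Theorem 9] states that when the means are known, the makespan regret is, with probability $1-\delta$,
$$O\left(\Big(\frac{\log T}{Np_{\min}^4}+\frac1{p_{\min}^{10}}\Big)\log\frac{N\log T}{\delta}\right).$$
For unknown means their bound has another factor of $\log T$, and they give similar bounds for the $L_d$ norm.

In this work we determine the best makespan guarantee of this kind. Without any knowledge of $D$, we achieve regret
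$$O\big(\min\{\log(1/\delta),\log T\}+\log^{1/3}(1/\delta)\big)$$
with probability $1-\delta$, where the constant is absolute (Theorem 12). In particular, the dependence on $T$, $N$ and $p_{\min}$ can be removed altogether. We prove a matching lower bound that holds even when $D$ is known (Corollary 19).

For a fixed distribution we can do better. Unless the loss vector is almost surely a multiple of its mean, the regret can be made *zero* with probability $1-O(\log T/\sqrt T)$, while the expected regret stays $O(\log T)$ (Theorem 11). For a simple distribution on two machines, the best guarantee changes from $0$ to $\Theta(\log T)$ as $\delta$ passes through the order $\log T/\sqrt T$. It then remains $\Theta(\log T)$ down to $\delta=\exp(-\log^3T)$.

An example from [6] shows how zero regret is possible. There are two machines, and the loss vector is $(1,0)$ or $(0,1)$ with equal probability. The least loaded machine scheduler (LLM) keeps the two loads within one of each other, and their sum is a sum of fair coin flips. The difference between its makespan and the optimum is therefore a symmetric random walk, up to a logarithmic error. This is why LLM has expected regret of order $\sqrt T$. However, the walk is observable, and it visits level $-K$ within $T$ steps with probability $1-O(K/\sqrt T)$. At that moment we can switch to an algorithm that is very unlikely to lose more than $K$. Most of our work goes into building such an algorithm with the optimal $K$, handling distributions with too little noise to move the walk, and proving the lower bounds.

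Our algorithms know $T$. The algorithm of Theorem 12 is also tuned to $\delta$, whereas the allocations of [6] do not depend on $\delta$. For the $L_d$ norm we prove upper bounds only (Theorem 20). We make no attempt to optimize constants.

Learning with global costs was introduced for adversarial losses by Even-Dar, Kleinberg, Mannor and Mansour [5]. In that setting a makespan regret of $O(\sqrt{T\log N})$ was proved in [12] and attained by explicit algorithms in [9, 10]. We know of no published improvement on [6] in the stochastic setting. Our generic algorithm follows the reduction from approachability to online optimization [1], which was applied to global costs in [9, 10]. It obtains logarithmic terms from curvature, as in [8], and it corrects imbalance faster as the deadline approaches, as do the shrinking phases of [6].

Taking risks until a goal is reached and then stopping is a classical idea in gambling [4] and in finance [3, 7]. Minimax quantiles, our optimality criterion, are studied for estimation in [11] and for interactive problems in [2].

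## 2 Model

Let $\Delta$ be the set of probability vectors on $N$ machines. At time $t=1,\dots,T$ the scheduler chooses $\alpha_t\in\Delta$ and then observes $\ell_t\in[0,1]^N$, drawn from $D$ independently of the past. The coordinates of $\ell_t$ may be correlated. We assume that $p=\mathbb E\ell_t$ has positive coordinates. When convenient, we continue the loss sequence past $T$.

We write $x\odot y$ for the coordinatewise product, $x^2$ for $x\odot x$, and $|x|$ for the Euclidean norm. Logarithms are natural. Outside Section 7, the constants in all statements and proofs are absolute.

We work with cumulative quantities,
$$S_t=\sum_{s\le t}\ell_s,\qquad L_t=\sum_{s\le t}\alpha_s\odot\ell_s .$$
For a global cost $C$, let $C^*(x)=\min_{\alpha\in\Delta}C(\alpha\odot x)$, with minimizer $\alpha^*(x)$, and let $\mathrm{OPT}_t=C^*(S_t)$. The *signed regret* is $r_t=C(L_t)-\mathrm{OPT}_t$, and the *regret* is $R_T=\max\{r_T,0\}$. If an algorithm asks for $\alpha^*(x)$ when $x$ has a zero coordinate, it uses the uniform allocation.

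Until Section 7 the cost is the makespan, $C(x)=\|x\|_\infty$. For positive $x$ the optimal allocation equalizes the loads [5], so
$$C^*(x)=\Big(\sum_i\frac1{x(i)}\Big)^{-1}=\min_{w\in\Delta}\langle w^2,x\rangle,\qquad \alpha^*(x)(i)=\frac{C^*(x)}{x(i)}. \tag{1}$$
The second equality is Cauchy–Schwarz, with the minimum attained at $w=\alpha^*(x)$. The minimum formula also holds when $x$ has a zero coordinate. Hence $C^*$ is monotone, homogeneous and superadditive, and $C^*(x+\mathbf 1)\le C^*(x)+1$. Since $C$ is subadditive, we obtain the following.

**Claim 1** *If time is divided into consecutive blocks, then $r_T$ is at most the sum of the signed regrets of the blocks, each computed from zero initial loads and losses.*

The analysis uses
$$c=C^*(p),\qquad w^*=\alpha^*(p),\qquad g_t=w^*\odot\ell_t,\qquad n=cT .$$
Every coordinate of $g_t$ lies in $[0,1]$ and has mean $c$. We measure the noise by
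$$\sigma_i^2=\mathbb E\big(g_t(i)-\langle w^*,g_t\rangle\big)^2,\qquad \sigma^2=\sum_iw^*(i)\sigma_i^2,\qquad V=\sigma^2T .$$
We have $\sigma^2\le\sum_iw^*(i)\mathbb Eg_t(i)^2\le c$, so $V\le n\le T$. Also, $\sigma=0$ exactly when $\ell_t$ is almost surely a multiple of $p$. Otherwise we call $D$ *nondegenerate*.

For every scheduler, the increments $\langle\alpha_t,g_t\rangle$ of $\langle w^*,L_t\rangle$ lie in $[0,1]$ and have conditional mean $c$. Furthermore,
$$r_t=M_t+G_t+\big(\|L_t\|_\infty-\langle w^*,L_t\rangle\big), \tag{2}$$
where
$$M_t=\sum_{s\le t}\langle\alpha_s-w^*,g_s\rangle,\qquad G_t=\langle (w^*)^2,S_t\rangle-\mathrm{OPT}_t .$$
Here $M_t$ is a martingale with increments in $[-1,1]$, and the other two terms of (2) are nonnegative.

Call an interval of $k$ steps *$\epsilon$-accurate* if the total loss of every machine $i$ in it lies between $(1-\epsilon)kp(i)$ and $(1+\epsilon)kp(i)$.

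**Lemma 2 (concentration bound)** *Let $0<\epsilon\le1/2$ and $m>0$.*

*(a) If $Y_t\in[0,1]$ is adapted and has conditional mean $\mu$, then*
$$\Pr\Big[\exists t\ge m:\ \Big|\sum_{s\le t}Y_s-t\mu\Big|>\epsilon t\mu\Big]\le2e^{-\epsilon^2m\mu/3}.$$

*(b) If $J\ge1$ and $\epsilon^2cm\ge3J$, then with probability at least $1-2e^{-J}$ all prefixes of length at least $m$ are $\epsilon$-accurate. The same holds for the suffixes of $[1,T]$.*

**Proof:** For (a), apply the maximal inequality to the nonnegative supermartingales $\exp(a\sum_{s\le t}Y_s-(e^a-1)t\mu)$ with $a=\log(1\pm\epsilon)$, and use $(1\pm\epsilon)\log(1\pm\epsilon)\mp\epsilon\ge\epsilon^2/3$. For (b), recall that $p(i)=c/w^*(i)$. By (a), machine $i$ fails with probability at most $2e^{-J/w^*(i)}\le2w^*(i)e^{-J}$. Sum over $i$. ■

For $J\ge1$ put $m_J=\lceil12J/c\rceil$, so that $12J\le cm_J\le13J$.

**Lemma 3** *Let $J\ge1$. For each $t$ we have $\Pr[G_t>20J]\le2e^{-J}$. Moreover,*
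$$\Pr\big[\max_{t\le T}G_t>20J\big]\le2\big(1+\log_2(1+n)\big)e^{-J}.$$

**Proof:** Suppose $S_t(i)=tp(i)(1+e_i)$ with $|e_i|\le\epsilon\le1/2$. From $1/x\ge2-x$ and $1/(1+e_i)\le1-e_i+2\epsilon^2$ we get
$$\mathrm{OPT}_t=\frac{ct}{\sum_iw^*(i)/(1+e_i)}\ge ct\Big(1+\sum_iw^*(i)e_i-2\epsilon^2\Big),$$
that is, $G_t\le2\epsilon^2ct$. For $j\ge0$, apply Lemma 2(b) with $m=2^jm_J$ and $\epsilon^2=2^{-j}/4$. With probability $1-2e^{-J}$ this gives $G_t\le13J$ throughout $[2^jm_J,2^{j+1}m_J]$. The event for $j=0$ also gives $G_t\le\langle(w^*)^2,S_{m_J}\rangle\le20J$ for $t<m_J$. At most $1+\log_2(1+n)$ values of $j$ are needed to cover $[1,T]$. ■

## 3 A Generic Balancing Algorithm

This section gives an algorithm $\mathrm{BAL}(J)$, for $J\ge1$, whose regret is $O(\log T+J^{1/3})$ except with probability $O(e^{-J})$. It needs no information about $D$.

### 3.1 Overview

By (1),
$$r_t=\max_{y,w\in\Delta}\big(\langle y,L_t\rangle-\langle w^2,S_t\rangle\big).$$
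The algorithm follows a maximizer of this expression, with a penalty on $y-w$. Its allocation decreases the expression at the maximizer by an amount of order $|y-w|^2$ times the growth of the optimum.

We spend this gain in two ways. The first is to pay for gradually removing a quadratic penalty, whose weight tracks a forecast of the remaining growth of the optimum. This part gives the term $\log T$. The forecast is unreliable for the first and last $O(J)$ units of growth. There we rely on a second penalty, of size $O(J^{1/3})$, whose curvature is chosen so that the rest of the gain absorbs the error of each step.

### 3.2 The Algorithm

Let $A=2^{15}$ and $\eta_t=\mathrm{OPT}_t-\mathrm{OPT}_{t-1}\in[0,1]$. The algorithm starts with a warm-up, which lasts until the first time $t_0$ at which $\mathrm{OPT}_{t_0}\ge4A$. There are two versions. The *cautious* warm-up plays $\alpha_t=\alpha^*(S_{t-1}+\mathbf 1)$. The *LLM* warm-up puts each job entirely on a least loaded machine, which keeps all loads within one of each other.

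Starting from $\mu_0=0$, define
$$\theta_t=\frac{T-t}{T}\,\mathrm{OPT}_t,\qquad \mu_t=\max\Big\{\mu_{t-1}-\eta_t,\ \frac{\theta_t}4-12J,\ 0\Big\},\qquad B_t=\min\Big\{J^{1/3},\frac{\mathrm{OPT}_t}{4A}\Big\}.$$
For $t\ge t_0$ let
$$\Psi_t(v)=\frac{\mu_t}{64}|v|^2+A\big(B_t|v|-\log(1+B_t|v|)\big),$$
$$F_t(y,w)=\langle y,L_t\rangle-\langle w^2,S_t\rangle-\Psi_t(y-w).$$
The function $\Psi_t$ is nonnegative, convex and twice continuously differentiable, so $F_t$ is concave. Let $(y_t,w_t)$ maximize $F_t$ on $\Delta\times\Delta$, and let $\Phi_t$ be the maximum. At time $t+1$ the algorithm plays
$$\alpha_{t+1}(i)\ \propto\ \frac{4w_t(i)^3}{(w_t(i)+y_t(i))^2}. \tag{3}$$

### 3.3 Analysis of the Algorithm

The first three statements hold for every loss sequence. Fix $t>t_0$ and abbreviate
$$y=y_{t-1},\qquad w=w_{t-1},\qquad v=y-w,\qquad \pi=\langle w^2,\ell_t\rangle.$$

**Claim 4** *All coordinates of $w$ are positive, and $\eta_t/4\le\pi\le9\eta_t$.*

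**Proof:** By induction, $\mu_{t-1}\le\mathrm{OPT}_{t-1}/4$. Since $|v|\le\sqrt2$, the vector $\gamma=\nabla\Psi_{t-1}(v)$ satisfies
$$|\gamma|\le\sqrt2\,\mu_{t-1}/32+AB_{t-1}\le\mathrm{OPT}_{t-1}/2.$$
The optimality conditions for $w$ give a scalar $\xi$ with $2w(i)S_{t-1}(i)=\max\{\xi+\gamma(i),0\}$ for all $i$. So the numbers $w(i)S_{t-1}(i)$ lie in an interval of length $\mathrm{OPT}_{t-1}/2$. Their average with weights $\alpha^*(S_{t-1})$ is $\mathrm{OPT}_{t-1}$. Hence, coordinatewise,
$$\tfrac12\alpha^*(S_{t-1})\le w\le\tfrac32\alpha^*(S_{t-1}).$$
By (1),
$$\langle\alpha^*(S_t)^2,\ell_t\rangle\le\eta_t\le\langle\alpha^*(S_{t-1})^2,\ell_t\rangle.$$
Finally, $S_{t-1}(i)\ge\mathrm{OPT}_{t-1}\ge1$, so $S_t\le2S_{t-1}$ and $\alpha^*(S_{t-1})\le2\alpha^*(S_t)$. Together these inequalities give the claim. ■

**Claim 5** *We have $\alpha_t\le4w$ and $\langle y\odot\alpha_t-w^2,\ell_t\rangle\le-\eta_t|v|^2/16$.*

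**Proof:** Let $a(i)$ be the unnormalized weight in (3). Then $a(i)\le4w(i)$ and $y(i)a(i)\le w(i)^2$. Apply the identity
$$\frac4{(1+x)^2}=2-x+\frac{(x-1)^2(x+2)}{(1+x)^2}$$
at $x=y(i)/w(i)$, multiply by $w(i)$ and sum. This gives
$$\sum_ia(i)\ge1+\sum_i\frac{v(i)^2}{y(i)+w(i)}\ge1+\frac{|v|^2}2 .$$
Thus $\alpha_t\le a\le4w$. Since $|v|^2\le2$, we also get $y\odot\alpha_t\le(1-|v|^2/4)w^2$. Now use $\pi\ge\eta_t/4$. ■

The next lemma is the core of the analysis.

**Lemma 6** *For $t>t_0$, with the convention $1/0=\infty$,*
$$\Phi_t-\Phi_{t-1}\le\frac{9\eta_t}{\mathrm{OPT}_t}+\eta_t\min\Big\{\frac{2704}{\mu_{t-1}},\frac1{B_{t-1}^2}\Big\}.$$

**Proof:** Put $h=w_t-w$ and $e=(y_t-w_t)-v$, so that $y_t-y=e+h$ and $|e|\le2\sqrt2$. Let
$$H=\Psi_{t-1}(v+e)-\Psi_{t-1}(v)-\langle\nabla\Psi_{t-1}(v),e\rangle .$$
First-order optimality of $(y,w)$ gives
$$F_{t-1}(y_t,w_t)\le\Phi_{t-1}-\langle h^2,S_{t-1}\rangle-H.$$
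Since $B_t\ge B_{t-1}$ and $\mu_t\ge\mu_{t-1}-\eta_t$,
$$(\Psi_{t-1}-\Psi_t)(v+e)\le\frac{\eta_t|v+e|^2}{64}\le\frac{\eta_t|v|^2}{32}+\sqrt{\eta_t}\,|e|.$$
Expand $\langle y_t\odot\alpha_t-w_t^2,\ell_t\rangle$ around $(y,w)$ and use Claim 5. With the two preceding displays, this yields
$$\Phi_t-\Phi_{t-1}\le-\frac{\eta_t|v|^2}{32}+\Big[\langle h,(\alpha_t-2w)\odot\ell_t\rangle-\langle h^2,S_t\rangle\Big]+\Big[\langle e,\alpha_t\odot\ell_t\rangle+\sqrt{\eta_t}\,|e|-H\Big].$$
We have $|\alpha_t(i)-2w(i)|\le2w(i)$. Maximizing over each $h(i)$ therefore bounds the first bracket by
$$\sum_i\frac{w(i)^2\ell_t(i)}{S_t(i)}\le\frac{\pi}{\mathrm{OPT}_t}\le\frac{9\eta_t}{\mathrm{OPT}_t}.$$
Also $|\alpha_t\odot\ell_t|\le4\sqrt\pi\le12\sqrt{\eta_t}$, so the second bracket is at most $13\sqrt{\eta_t}|e|-H$. We bound this in two ways.

First, $H\ge\mu_{t-1}|e|^2/64$, which gives the bound $2704\eta_t/\mu_{t-1}$.

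Second, write $B=B_{t-1}$ and $s=|v|+1/B$. At a point $x$, the Hessian of the second term of $\Psi_{t-1}$ has eigenvalues $AB^2/(1+B|x|)^2$ and $AB^2/(1+B|x|)$. Both are at least $A/(|x|+1/B)^2$, so
$$H\ge\frac{A|e|^2}{2(s+|e|)^2}.$$
If $|e|\ge s$, then $H\ge A/8$ and the bracket is negative. Otherwise $H\ge A|e|^2/(8s^2)$, and the bracket is at most
$$\frac{338\,\eta_ts^2}{A}\le\frac{\eta_t}{32}\big(|v|^2+B^{-2}\big).$$
The term in $|v|^2$ cancels against $-\eta_t|v|^2/32$. ■

We now show that $\theta_t$ is a good forecast of the remaining growth.

**Lemma 7** *With probability at least $1-4e^{-J}$, we have $\mathrm{OPT}_{m_J}\ge6J$, $\mathrm{OPT}_T\le2n+20J$, and*
$$\mathrm{OPT}_T-\mathrm{OPT}_t\ge\theta_t/4-12J\qquad(0\le t\le T), \tag{4}$$
$$\mathrm{OPT}_T-\mathrm{OPT}_t\le6\theta_t+72J\qquad(T/2\le t\le T). \tag{5}$$

**Proof:** Let $m=m_J$. By Lemma 2 we may assume that all prefixes and suffixes of length at least $m$ are $1/2$-accurate. Then $\mathrm{OPT}_m\ge6J$, and $\mathrm{OPT}_t\le\frac32c\max\{t,m\}\le2ct+20J$ for all $t$. In particular $\theta_t\le2c(T-t)+20J$. Superadditivity gives
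$$\mathrm{OPT}_T-\mathrm{OPT}_t\ge C^*(S_T-S_t)\ge c(T-t)/2-7J,$$
and (4) follows.

Let $t\ge T/2$. If $t<m$, then $\mathrm{OPT}_T\le4cm+20J\le72J$. If $t\ge m$, then $p\le2S_t/t$, and so $S_T-S_t\le3\max\{T-t,m\}S_t/t$. Monotonicity and homogeneity give
$$\mathrm{OPT}_T-\mathrm{OPT}_t\le3\max\{T-t,m\}\frac{\mathrm{OPT}_t}{t}\le6\theta_t+\tfrac92cm .$$
This proves (5). ■

**Theorem 8** *(a) With the cautious warm-up, $\mathrm{BAL}(J)$ has regret $O(\log(1+T)+J^{1/3})$ with probability at least $1-4e^{-J}$.*

*(b) With the LLM warm-up and $J\ge A$, it has regret $O(\log(1+n)+J)$ with probability at least $1-6e^{-J}$.*

**Proof:** Let $W$ be the makespan at time $\min\{t_0,T\}$. We show that on the event of Lemma 7,
$$r_T\le W+O\big(\log(1+\mathrm{OPT}_T)+J^{1/3}\big). \tag{6}$$
This is clear if $t_0\ge T$, so assume $t_0<T$. By (4) and induction, $\mu_t\le\mathrm{OPT}_T-\mathrm{OPT}_t$. Thus $\mu_T=0$ and $r_T\le\Phi_T+\sqrt2AJ^{1/3}$. Since $\Phi_{t_0}\le W$, it remains to sum Lemma 6 over $t>t_0$. By comparison with an integral, each of
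$$\sum_{t>t_0}\frac{\eta_t}{\mathrm{OPT}_t}\qquad\text{and}\qquad\sum_{t>t_0}\frac{\eta_t}{1+\mathrm{OPT}_T-\mathrm{OPT}_{t-1}}$$
is at most $\log(1+\mathrm{OPT}_T)$.

Consider first the steps with $\theta_{t-1}\ge96J$, for which $\mu_{t-1}\ge\theta_{t-1}/8$. If $t-1<T/2$, then $\theta_{t-1}\ge\mathrm{OPT}_t/4$. Otherwise (5) gives $7\theta_{t-1}\ge1+\mathrm{OPT}_T-\mathrm{OPT}_{t-1}$. So these steps contribute $O(\log(1+\mathrm{OPT}_T))$.

In each remaining step, either $\mathrm{OPT}_{t-1}<192J$ or $\mathrm{OPT}_T-\mathrm{OPT}_{t-1}\le648J$. The sum of $\eta_t$ over these steps is therefore $O(J)$. Since $B_{t-1}^{-2}\le J^{-2/3}+8A/\mathrm{OPT}_t$, they contribute $O(J^{1/3}+\log(1+\mathrm{OPT}_T))$. This proves (6).

During the cautious warm-up, $\alpha_t(i)\le(4A+1)/(1+S_{t-1}(i))$. Hence $W\le2(4A+1)\log(1+T)$, which gives (a).

For (b), we have $\mathrm{OPT}_{m_J}\ge6J\ge4A$, so $W$ is at most the makespan of LLM after $m_J$ steps. By Lemma 2(a) applied to $\langle w^*,L_t\rangle$, this is at most $1+20J$ with probability $1-2e^{-J}$. Now use $\mathrm{OPT}_T\le2n+20J$ in (6). ■

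## 4 The Least Loaded Machine Scheduler

We next show that LLM is likely to get ahead of the optimum at some time. We use a standard gambler's ruin estimate.

**Lemma 9** *Let $Z_t$ be a martingale with $Z_0=0$ and increments in $[-1,1]$. Let $\Gamma$ be the sum of the conditional variances of its first $T$ increments. For $K,U>0$,*
$$\Pr\big[\min_{t\le T}Z_t>-K\text{ and }\Gamma\ge U\big]\le3(K+1)/\sqrt U .$$

**Proof:** We may assume $U\ge1$. Stop when $Z$ leaves $(-K,\sqrt U)$, or at time $T$. The stopped value has mean zero and lies in $[-K-1,\sqrt U+1]$. It is therefore at least $\sqrt U$ with probability at most $(K+1)/\sqrt U$, and its second moment is at most $(K+1)(\sqrt U+1)$. That second moment is the expected sum of the conditional variances up to the stopping time. By Markov's inequality, this sum reaches $U$ with probability at most $2(K+1)/\sqrt U$. ■

**Lemma 10** *Run LLM for $T$ steps, and let $h>0$.*

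*(a) If $V>0$, then $\Pr[\min_{t\le T}r_t>-h]=O\big((h+\log(2+n))/\sqrt V\big)$.*

*(b) If $n\ge1$, then $\mathbb EM_T^2\le2V$ and $\Pr[\min_{t\le T}r_t\le-h]\le2V/h^2$.*

**Proof:** The loads differ by at most one, so (2) gives
$$M_t\le r_t\le M_t+G_t+1. \tag{7}$$
If machine $i$ is used $k_i$ times, the conditional variances of $M$ sum to $\Gamma=\sum_ik_i\sigma_i^2$.

For (b), we have $p(i)\mathbb Ek_i=\mathbb EL_T(i)\le n+1\le2n$. Hence $\mathbb Ek_i\le2Tw^*(i)$ and $\mathbb EM_T^2=\mathbb E\Gamma\le2V$. Apply Kolmogorov's maximal inequality and (7).

For (a), we may assume $V\ge4$, so that $n\ge4$. By Chebyshev's inequality, $\langle w^*,L_T\rangle\ge n/2$ except with probability $4/n$, and then every load is at least $n/4$. Consider the sum of $\ell_t(i)-p(i)$ over the uses of machine $i$, stopped after $\lfloor Tw^*(i)/8\rfloor$ uses. It is a martingale with second moment at most $n/8$. If $k_i<Tw^*(i)/8$ and $L_T(i)\ge n/4$, its final value is at least $n/8$. Therefore
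$$\Pr[k_i<Tw^*(i)/8]\le12/n.$$
By Markov's inequality, except with probability $24/n$, the machines with $k_i<Tw^*(i)/8$ account for at most half of $\sum_iw^*(i)\sigma_i^2$. In that case $\Gamma\ge V/16$.

Take $J=2\log(2+n)$. By Lemma 3, $\max_tG_t\le20J$ except with probability $O(1/n)$. Now apply (7) and Lemma 9 with $K=h+1+20J$ and $U=V/16$, and note that $1/n\le1/\sqrt V$. ■

## 5 Makespan

We first give the zero-regret guarantee, and then the bound that is uniform over all distributions. Neither algorithm is told anything about $D$.

### 5.1 Zero Regret

Let $T\ge2$ and $J=\log(4T)$. Choose $K=O(\log T)$ to exceed the bound of Theorem 8(a) for all horizons up to $T$. The algorithm has two stages.

- Run LLM until $r_t\le-K$.
- On the remaining steps, if any, run a fresh copy of $\mathrm{BAL}(J)$ with the cautious warm-up.

**Theorem 11** *For every nondegenerate $D$, this algorithm satisfies*
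$$\Pr[R_T>0]=O\Big(\frac{\log T}{\sigma\sqrt T}\Big).$$
*For every $D$, it satisfies $\mathbb ER_T=O(\log T)$.*

**Proof:** By Lemma 10(a), the switch fails to occur with probability $O(\log T/\sqrt V)$. The switch is a stopping time, so the later losses are again i.i.d. The second stage therefore has regret at most $K$ except with probability $1/T$, and then $r_T\le0$ by Claim 1.

For the expectation, let $J'=2\log(2+T)$ and $K'=K+1+20J'$. Let $\widetilde M$ be the martingale $M$ of an uninterrupted run of LLM, stopped when it first becomes at most $-K'$. Outside an event of probability $O(1/T)$, we have $\max_tG_t\le20J'$ and the second stage does not fail. Then
$$R_T\le\widetilde M_T+K'+1.$$
Indeed, the right side is always nonnegative, and $R_T=0$ if the switch occurs. If it does not occur, (7) shows that $\widetilde M$ was never stopped and gives the inequality. Since $\mathbb E\widetilde M_T=0$ and $R_T\le T$, the claim follows. ■

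Replacing $-K$ by $-K-h$ in the stopping rule shows that the scheduler can beat the hindsight optimum by $h$ with probability $1-O((h+\log T)/(\sigma\sqrt T))$.

### 5.2 A Bound for All Distributions

**Theorem 12** *For every $T\ge2$ and $\delta\in(0,1/2]$ there is a deterministic algorithm whose regret, for every $N$ and $D$, is*
$$O\big(\min\{\log(1/\delta),\log T\}+\log^{1/3}(1/\delta)\big)$$
*with probability at least $1-\delta$.*

Theorem 8(b) handles small $n$, and the method of Theorem 11 handles large $V$. For large $n$ and small $V$ we use another algorithm, $\mathrm{QUIET}(\nu)$, where $\nu$ is an estimate of $n$. With $k=\lceil T\nu^{-1/4}\rceil$, it has three stages.

- Run LLM for the first $k$ steps.
- Play $\alpha^*(S_k)$ for the next $T-2k$ steps.
- Run LLM, with respect to the total loads, for the last $k$ steps.

**Lemma 13** *Suppose $\nu/3\le n\le3\nu$, $\nu$ is larger than an absolute constant, and $J\ge1$. With probability at least $1-2e^{-J}-O(\nu^{-1/20})$, algorithm $\mathrm{QUIET}(\nu)$ satisfies*
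$$r_T\le1+20J+\sqrt V\,\nu^{-1/10}.$$

**Proof:** We have $ck=\Theta(\nu^{3/4})$ and $k\le2T\nu^{-1/4}$. Put $\epsilon=\nu^{-1/3}$. By Lemma 2, the first two stages are $\epsilon$-accurate except with probability $e^{-\Omega(\nu^{1/12})}$. When they are, $\alpha^*(S_k)(i)=(1+O(\epsilon))w^*(i)$ for all $i$, and the loads at time $T-k$ differ by at most $1+O(\epsilon n)\le ck/2$.

A machine used in the third stage ends with load at most $\langle w^*,L_T\rangle+1$. Except with probability $2e^{-ck/12}$, the average $\langle w^*,L_t\rangle$ grows by at least $ck/2$ during that stage, and so it reaches the load of every unused machine. The last term of (2) is then at most one. Lemma 3 bounds $G_T$.

It remains to bound the change of $M$ in each stage.

In the first stage, its second moment is at most $2\sigma^2k$, by Lemma 10(b).

In the second stage, condition on an accurate first stage and write $\alpha=\alpha^*(S_k)$. By Cauchy–Schwarz,
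$$\mathbb E\langle\alpha-w^*,g_t\rangle^2=\mathbb E\big\langle\alpha-w^*,\,g_t-\langle w^*,g_t\rangle\mathbf 1\big\rangle^2\le\sigma^2\sum_i\frac{(\alpha(i)-w^*(i))^2}{w^*(i)}=O(\epsilon^2\sigma^2).$$

In the third stage, condition on accurate first and second stages. The load added to any machine is at most $\langle w^*,L_T-L_{T-k}\rangle+1+ck/2$, whose mean is at most $3ck$. Machine $i$ is therefore used at most $3kw^*(i)$ times in expectation, and the second moment is at most $3\sigma^2k$.

Each of the three changes thus has conditional second moment $O(V\nu^{-1/4})$. By Chebyshev's inequality, $M_T\le\sqrt V\nu^{-1/10}$ except with probability $O(\nu^{-1/20})$. ■

**Proof of Theorem 12:** If $\delta<1/T$, use Theorem 8(a) with $J=\log(4/\delta)$. Otherwise it suffices to give, for each sufficiently large $J\ge A$, an algorithm with regret $O(J)$ and failure probability $O(e^{-J})$. We add up the regrets of its blocks by Claim 1.

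*Estimating the scale.* Run LLM until its makespan reaches $30J$, say at time $t_1$. This costs at most $30J+1$, and if it never happens we are done. Divide the remaining time into two halves of length $T'$. A leftover step, placed at the end, costs at most one. Put $\nu=30JT'/t_1$.

By Lemma 2(a), except with probability $2e^{-J}$, an uninterrupted run of LLM has $ct/2\le\langle w^*,L_t\rangle\le3ct/2$ for all $t\ge m_J$. This forces $t_1>m_J$ and $19J\le ct_1\le62J$, and hence $\nu/3\le cT'\le3\nu$. From now on we condition on a history up to $t_1$ for which $\nu/3\le cT'\le3\nu$.

*Small $\nu$.* If $\nu\le e^{50J}$, run $\mathrm{BAL}(J)$ with the LLM warm-up on the $2T'$ remaining steps. Theorem 8(b) gives the result.

*Large $\nu$.* If $\nu>e^{50J}$, run $\mathrm{QUIET}(\nu)$ on the first half, and let $R'\ge0$ be its regret there. Also simulate a fresh LLM on the losses of that half. The second half is played in one of two ways.

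1. If the simulated signed regret always stayed above $-\nu^{1/20}$, run $\mathrm{QUIET}(\nu)$ again.
2. Otherwise, run a fresh LLM until its signed regret is at most $-R'-K$, and finish with $\mathrm{BAL}(\log\nu)$ with the LLM warm-up. Here $K=O(\log\nu)$ is the bound of Theorem 8(b) for parameter $\log\nu$ and $n\le3\nu$.

Let $V'=\sigma^2T'$. Each run of QUIET obeys Lemma 13 except with probability $O(e^{-J})$.

Consider the first branch. If $\sqrt{V'}\ge\nu^{1/10}$, Lemma 10(a) shows that it is taken with probability $O(\nu^{-1/20})$. If $\sqrt{V'}<\nu^{1/10}$, Lemma 13 bounds the regret of each half by $2+20J$.

Consider the second branch. If $\sqrt{V'}\le\nu^{1/40}$, Lemma 10(b) shows that it is taken with probability $O(\nu^{-1/20})$. If $\sqrt{V'}>\nu^{1/40}$, condition on a first half that obeys Lemma 13. By Lemma 10(a), LLM misses its target with probability
$$O\Big(\frac{\log\nu+\sqrt{V'}\nu^{-1/10}}{\sqrt{V'}}\Big)=O(\nu^{-1/50}).$$
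The final run of BAL fails with probability at most $6/\nu$. If neither failure occurs, the two halves together have signed regret at most zero.

Since $\nu^{-1/50}<e^{-J}$, the total failure probability is $O(e^{-J})$. ■

## 6 Lower Bounds

For $q\in(0,1]$, let $D_q$ be the distribution on two machines that gives $(1,0)$ and $(0,1)$ probability $q/2$ each, and $(0,0)$ probability $1-q$. It has $\sigma^2=q/16$.

**Theorem 14** *There are constants $a,k_0>0$ such that every algorithm, even a randomized one that knows $q$ and $T$, satisfies the following.*

*(a) Under $D_q$ with $qT\ge k_0$, we have $\Pr[R_T\ge a\log(qT)]\ge a\log(qT)/\sqrt{qT}$.*

*(b) Under $D_{1/2}$, for every integer $k\in[k_0,T]$, we have $\Pr[R_T\ge ak^{1/3}]\ge4^{-k}/(T+1)$.*

By conditioning on its random bits, we may assume that the algorithm is deterministic. Encode the three loss vectors by $z_t=1,-1,0$, and write $\alpha_t=(\frac{1+u_t}2,\frac{1-u_t}2)$ with $|u_t|\le1$. Define
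$$Z_t=\sum_{s\le t}u_sz_s,\qquad X_t=X_0+\sum_{s\le t}(z_s+u_s|z_s|).$$
With $X_0=0$, the two final loads are $(\sum_s|z_s|+Z_T\pm X_T)/4$. By (1), $\mathrm{OPT}_T\le\sum_s|z_s|/4$. Thus
$$4R_T\ge Z_T+|X_T|. \tag{8}$$
The next three lemmas concern a game of $k$ steps, with $Z_0=0$ and an arbitrary fixed $X_0$. We will apply them to the last $k$ steps of a run.

**Lemma 15** *Let $Q$ be a law for $z_1,\dots,z_k$, and let $y_t\in[-1,1]$ be an adapted $Q$-martingale with $y_0=0$. Suppose that at each step, given the past, either $z_t=0$ surely, or $z_t\in\{-1,1\}$ with mean $-y_{t-1}$. Then every strategy satisfies*
$$\mathbb E_Q\big[Z_k+|X_k|\big]\ge\sum_t\mathbb E_Q[y_tz_t].$$

**Proof:** Use $|X_k|\ge y_kX_k$. We have $\mathbb E_Q[y_kX_0]=0$ and $\mathbb E_Q[y_kz_t]=\mathbb E_Q[y_tz_t]$. Since $u_t$ and $|z_t|$ are determined by the past, we also have $\mathbb E_Q[u_t(z_t+y_k|z_t|)]=0$. ■

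**Lemma 16** *If the $z_t$ are independent uniform signs and $k$ is large, then*
$$\Pr\big[Z_k+|X_k|\ge(\log k)/32\big]\ge k^{-3}.$$

**Proof:** Let $Y=Z_k+|X_k|$. If $|X_0|>4k$, then $Y\ge k$ always. So we may assume $|X_0|\le4k$, which gives $Y\le7k$.

Put $s_t=k-t+\sqrt k$ and $b_t=1/(2s_t)$. Under $Q$, let $z_t$ be a sign with conditional mean $-y_{t-1}$, where $y_0=0$ and
$$y_t=y_{t-1}+b_t(z_t+y_{t-1})\,\mathbf 1\{|y_{t-1}|\le1/2\}.$$
This is a martingale in $[-1,1]$, and $\mathbb E_Qy_{t-1}^2\le\sum_{j<t}b_j^2\le b_t/2$. Using $(1-y^2)\mathbf 1\{|y|\le1/2\}\ge1-4y^2$, we get
$$\mathbb E_Q[y_tz_t]\ge-b_t/2+b_t(1-2b_t)\ge b_t/4 .$$
Since $\sum_tb_t\ge(\log k)/4$, Lemma 15 gives $\mathbb E_QY\ge(\log k)/16$. Hence
$$Q[Y\ge(\log k)/32]\ge1/(224k).$$

By the maximal form of Azuma's inequality, $\max_t|y_t|\le1/2$ except with $Q$-probability $2e^{-\sqrt k/16}$. On such a path,
$$s_ty_t^2-s_{t-1}y_{t-1}^2=y_{t-1}z_t+\frac{(z_t+y_{t-1})^2}{4s_t}.$$
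Summing gives $-\sum_ty_{t-1}z_t\le\sum_t1/s_t\le\log k$. The likelihood ratio of $Q$ to the uniform law on that path is therefore $\prod_t(1-y_{t-1}z_t)\le k$. The required probability is at least
$$\frac1k\Big(\frac1{224k}-2e^{-\sqrt k/16}\Big)\ge k^{-3}.\qquad■$$

**Lemma 17** *For large $k$ and every strategy, some sequence in $\{-1,0,1\}^k$ gives $Z_k+|X_k|=\Omega(k^{1/3})$.*

**Proof:** Let $\epsilon=k^{-2/3}$, $f(y)=\sqrt{y^2+\epsilon}$ and $y_0=0$. Call step $t$ *active* if $|y_{t-1}|\le1/20$. In an active step, let $z_t$ be a sign with mean $-y_{t-1}$, and set
$$b_t=4f(y_{t-1})^2,\qquad y_t=y_{t-1}+b_t(z_t+y_{t-1}).$$
In other steps, set $z_t=b_t=0$ and $y_t=y_{t-1}$. In an active step, the conditional mean of $y_tz_t$ is $b_t(1-y_{t-1}^2)-y_{t-1}^2\ge b_t/2$. By Lemma 15 it suffices to show that $\beta=\mathbb E\sum_tb_t$ is $\Omega(k^{1/3})$.

If all $k$ steps are active with probability at least $1/2$, then $\beta\ge2\epsilon k=2k^{1/3}$.

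Otherwise $\mathbb Ef(y_k)\ge1/40$. In an active step $f(y_{t-1})\le1/16$, so $|y_t-y_{t-1}|\le2b_t\le f(y_{t-1})/2$. As $f$ is 1-Lipschitz, $f''=\epsilon/f^3$ is at most $8\epsilon/f(y_{t-1})^3$ between $y_{t-1}$ and $y_t$. By Taylor's theorem, the conditional expected increase of $f$ is at most
$$\frac{4\epsilon b_t^2}{f(y_{t-1})^3}\le16\sqrt\epsilon\,b_t.$$
Thus $16\sqrt\epsilon\,\beta\ge1/40-\sqrt\epsilon$, and again $\beta=\Omega(k^{1/3})$. ■

The last lemma limits how reliably a scheduler can win back a deficit.

**Lemma 18** *Let $Z_t$ be a martingale with $Z_0=0$ and increments in $[-1,1]$. If $2\le K\le\sqrt m$, then $\Pr[\min_{t\le m}Z_t>-K]\ge K/(7\sqrt m)$.*

**Proof:** Let $Y_t$ be $K+Z_t$, stopped when it first becomes at most one. Then $Y_t\ge0$ and $\mathbb EY_t=K$. Expanding the cube gives $\mathbb E[Y_t^3-Y_{t-1}^3]\le3K+1$, so $\mathbb EY_m^3\le5Km$. Let $P$ be the probability that $Y$ is not stopped by time $m$. Hölder's inequality gives $K/2\le K-1\le(5Km)^{1/3}P^{2/3}$, so $P\ge K/\sqrt{40m}$. ■

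**Proof of Theorem 14:** For (a), condition on the set of times with nonzero loss. Its size $m$ lies in $[qT/2,2qT]$ with probability at least $1/2$. Deleting the other times leaves a game with $m$ independent uniform signs.

Put $k=\lfloor m^{1/8}\rfloor$ and $K=(\log k)/64$, so that $2\le K\le\sqrt m$ when $k_0$ is large. Let $\tau$ be the first time that $Z_t\ge2K$, or $m-k$ if that is earlier. Since $\mathbb EZ_\tau=0$ and $Z_\tau\le3K$, we have $\Pr[Z_\tau\ge-K]\ge1/4$. On this event there are two cases.

- If $Z_\tau\ge2K$, Lemma 18 gives $Z_m\ge K$ with conditional probability at least $K/(7\sqrt m)$.
- Otherwise $\tau=m-k$. Lemma 16 gives $Z_m+|X_m|\ge-K+2K=K$ with conditional probability at least $k^{-3}\ge K/(7\sqrt m)$.

By (8), $\Pr[4R_T\ge K]\ge K/(28\sqrt m)$ under our conditioning. This proves (a).

For (b), the variable $Z_{T-k}$ has mean zero and is at most $T$, so $\Pr[Z_{T-k}\ge-1]\ge1/(T+1)$. Given any history up to time $T-k$, the sequence supplied by Lemma 17 follows with probability at least $4^{-k}$. Now apply (8). ■

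The *regret at confidence $1-\delta$* of an algorithm under $D$ is the least $x\ge0$ with $\Pr[R_T>x]\le\delta$.

**Corollary 19** *There are constants $\delta_0,a_1,a_2>0$ for which the following hold, whether or not the algorithm knows $D$.*

*(a) For $e^{-T}\le\delta\le\delta_0$, the minimax regret at confidence $1-\delta$, over all $N$ and $D$, is*
$$\Theta\big(\min\{\log(1/\delta),\log T\}+\log^{1/3}(1/\delta)\big).$$

*(b) For the single distribution $D_{1/2}$ and large $T$, the optimal regret at confidence $1-\delta$ is*
$$\begin{cases}0&\text{if }\ \delta\ge a_1\log T/\sqrt T,\\[2pt] \Theta\big(\log T+\log^{1/3}(1/\delta)\big)&\text{if }\ e^{-T}\le\delta\le a_2\log T/\sqrt T.\end{cases}$$

**Proof:** The upper bounds are Theorems 11 and 12. Let $\Lambda=\log(1/\delta)\le T$.

For (a), choose $q$ with $qT=\min\{T,1/\delta\}$, which is large when $\delta_0$ is small. The probability in Theorem 14(a) then exceeds $1/(qT)\ge\delta$, which gives the lower bound $a\min\{\Lambda,\log T\}$. For (b), Theorem 14(a) with $q=1/2$ gives the lower bound $\Omega(\log T)$.

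If $\Lambda\le4\log T$, these bounds already dominate $\Lambda^{1/3}$ up to a constant. Otherwise apply Theorem 14(b) with $k=\lfloor\Lambda/4\rfloor$, for which $4^{-k}/(T+1)>\delta$. ■

## 7 $L_d$ norm

Let $C(x)=\|x\|_d$ with $1<d<\infty$, and put $\lambda=d/(d-1)$. For positive $x$, it is shown in [5] (see also [6, Claim 1]) that
$$C^*(x)=\Big(\sum_ix(i)^{-\lambda}\Big)^{-1/\lambda},\qquad\alpha^*(x)(i)=\big(C^*(x)/x(i)\big)^\lambda .$$
This cost is smooth, so the loads need no active balancing. In this section constants may depend on $d$, $N$ and $D$.

**Theorem 20** *(a) If $p$ is known, the static allocation $\alpha^*(p)$ has regret $O(\log(2/\delta))$ with probability at least $1-\delta$.*

*(b) There is a randomized algorithm, given only $T$, $N$ and $d$, that has zero regret with probability $1-O(\log T/\sqrt T)$ under every nondegenerate $D$.*

**Proof:** Put $c=C^*(p)$, $w^*=\alpha^*(p)$ and $g_t(i)=c\,\ell_t(i)/p(i)$. Again $g_t(i)\in[0,1]$ has mean $c$. Define $M_t$, $\sigma_i$ and $\sigma$ from $w^*$ and $g_t$ as in Section 2. Nondegeneracy gives $\sigma>0$.

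The gradient of $C$ at $w^*\odot p$ has coordinates $c/p(i)$, and the gradient of $C^*$ at $p$ has coordinates $cw^*(i)/p(i)$. The functions $C$, $C^*$ and $\alpha^*$ are smooth near the relevant points and bounded on $[0,1]^N$. Taylor's theorem and homogeneity therefore give, on every run,
$$|r_t-M_t|=O\Big(\frac{|L_t-tw^*\odot p|^2+|S_t-tp|^2}{t}\Big),\qquad|\alpha^*(S_t)-w^*|=O\Big(\frac{|S_t-tp|}{t}\Big). \tag{9}$$
For the static allocation, $M_T=0$ and $L_T=w^*\odot S_T$. So (a) follows from Hoeffding's inequality.

For (b), let $T_1=\lceil T/2\rceil$. The algorithm has three stages, with $K$ chosen below.

- Play $\alpha^*(S_{t-1})$ up to time $T_1$.
- Then give each job to a single machine drawn from $\alpha^*(S_{t-1})$, until $r_t\le-K$.
- Then return to playing $\alpha^*(S_{t-1})$.

In every step, $\alpha_t\odot\ell_t$ has conditional mean $\alpha^*(S_{t-1})\odot p$. By Azuma's inequality and the second part of (9), except with probability $O(1/T)$, both $|S_t-tp|$ and $|L_t-tw^*\odot p|$ are $O(\sqrt{t\log T})$ for all $t\le T$. Hence, for a constant $\kappa$,
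$$|r_t-M_t|\le\kappa\log T\qquad\text{for all }t\le T. \tag{10}$$
The same holds for the variant that never leaves the second stage.

Next consider the martingale $\sum_{T_1<s\le t}\langle\alpha^*(S_{s-1})-w^*,g_s\rangle$. Stop it when the above bound on $|S_t-tp|$ first fails. Its increments are then $O(\sqrt{\log T/T})$. By Azuma's maximal inequality, after enlarging $\kappa$, its oscillation is at most $\kappa\log T$ except with probability $O(1/T)$. This bounds the change of $M$ in the third stage. Thus, if that stage is reached, (10) gives $r_T\le-K+3\kappa\log T$.

All these estimates are uniform over distributions whose means are at least a given positive number. So we can take $\kappa=\kappa(N,d,p_{\min})$ to be a fixed function that is nonincreasing in its last argument. Let $\hat p$ be the smallest empirical mean at time $T_1$. The algorithm uses $K=3\kappa(N,d,\hat p/2)\log T$, with any choice if $\hat p=0$. For large $T$, the concentration event gives $p_{\min}/4\le\hat p/2\le p_{\min}$. Then $3\kappa\log T\le K=O(\log T)$, and reaching the third stage gives zero regret.

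It remains to bound the probability of never reaching it. On the concentration event and for large $T$, each increment of $M$ in the second stage has conditional variance
$$\sum_i\alpha^*(S_{t-1})(i)\,\sigma_i^2\ge\sigma^2/2.$$
By (10), that stage ends once $M$ has dropped by $|M_{T_1}|+O(\log T)$. Apply Lemma 9 conditionally on the first stage, with $U=\sigma^2(T-T_1)/2$. The failure probability is $O((\mathbb E|M_{T_1}|+\log T)/\sqrt T)$. Finally, (9) gives $\mathbb EM_{T_1}^2=O(\sum_{t\le T}1/t)=O(\log T)$. ■
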